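# Tight Worst-Case Bounds on Tracker Size for Lock-Free Implementations from Weak Readable Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayanti, Jayanti, Yavuz and Hernandez prove linearizability with a *tracker*, which maintains a set of atomic configurations explaining the run so far. Their full tracker keeps every explanation, and their partial trackers discard some. We show that in the worst case only a constant factor can be saved, even by redesigning the algorithm.

Fix the number of processes $n\ge2$. Let $\Lambda_n(N)$ be the largest number of ways to order a history of $N$ operations consistently with real time. This quantity is exponential in $N$, and every tracker holds $O(\Lambda_n(N))$ configurations after $N$ operations. We construct a deterministic type, with process-specific roles, that has a wait-free implementation from read/write registers. In *every* lock-free implementation of it from registers, *every* tracker that proves linearizability holds $\Omega(\Lambda_n(N))$ configurations in some run of at most $N$ operations. The same result holds, with $n=c+1$, for any set of deterministic, oblivious, readable primitives of finite consensus number $c$.

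The construction also gives a finite two-process type that is wait-free implementable from registers but has no lock-free decisively linearizable implementation from them.

## 1 Introduction

A proof of linearizability [16] is easiest to give when the algorithm fixes the order of its operations as they happen. Many algorithms do not, and a proof that moves forward in time must then carry several candidate orders. Jayanti, Jayanti, Yavuz and Hernandez [17] turn this into a complete method. They attach to the implementation a set $\mathcal M$ of atomic configurations, called the *meta-configuration*. An implementation is linearizable exactly when some tracker keeps $\mathcal M$ non-empty, and they characterize strong linearizability [11] by the invariant $|\mathcal M|=1$.

### 1.1 Understanding the Problem

The full tracker of [17] works for every linearizable implementation, but it can grow exponentially with the number of operations. A prover has two ways to avoid this growth:

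1. Use a partial tracker, which drops candidates that the algorithm will never need.
2. Change the algorithm so that it commits to an order sooner.

If consensus objects are available, the second way always succeeds, since the universal construction is strongly linearizable [11, 14]. Without them, strong linearizability is often impossible. This still leaves open whether two candidates might always suffice, or some number depending only on $n$, or at least polynomially many.

Ruling this out takes more than one bad algorithm. It takes an object that weak primitives can implement, but only by keeping the order of many completed operations undecided. In particular, the implementer must be unable to settle that order with timestamps.

### 1.2 Our Work

Our objects let one process, the *referee*, guess the linearization. Consider two processes. Each enters a race, performs a fixed number of *ticks*, and asks who won. The referee also submits an order of all the ticks. If its guess is right, it receives the answer *hit* and does not learn the winner.

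Without hits, the object would solve consensus. With hits, it can be built from registers. The processes spend their ticks trying to agree on the winner, and we arrange that they fail only when the ticks overlap enough to make *every* permitted guess a legal order. The referee can then answer *hit*, whatever its guess was.

Now suppose that some implementation has a small tracker. The referee can inspect the base objects, work out which orders could still be hit, and guess a different one. It never hits, so the processes solve consensus, which is impossible.

#### 1.2.1 Our Contributions

The results hold in two settings: read/write registers with any $n\ge2$, and deterministic, oblivious, readable primitives of consensus number $n-1$. The lower bounds cover all lock-free implementations from those primitives.

1. **The full tracker is optimal in the worst case.** One wait-free implementable type forces $\Omega(\Lambda_n(N))$ configurations, matching the upper bound for all types up to a factor depending only on $n$ (Theorem 4.2). For two processes the bound is $\Theta(\varphi^N)$, where $\varphi$ is the golden ratio.
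2. **The order of completed operations cannot always be fixed.** Some finite, wait-free implementable type has no lock-free decisively linearizable implementation (Corollary 6.1).
3. **There is an infinite hierarchy of types.** For every $k$, some finite type has optimal tracker size $\Theta(k)$, with constants depending on $n$ (Corollary 6.2).
4. **Circuits do not compress the tracker.** Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, a family of polynomial-time two-process types has no lock-free register implementations whose trackers have polynomial-size membership circuits (Corollary 6.3).

## 2 Related Work

Tracking goes back to the possibilities of Herlihy and Wing [16]. Zhang, Gregersen and Tassarotti [21] mechanize the tracking theorems of [17], and Wang et al. [20] order linearizable implementations by forward simulation. Our measure of size is analogous to the width of a nondeterministic automaton, due to Kuperberg and Majumdar [18].

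Impossibility results for strong linearizability show that a tracker needs at least two configurations. They are known for registers, snapshots and counters [8, 13], and for queues and stacks [1, 2], under various assumptions on primitives and progress. Dhulipala, Kripner and Žužić [9] show further that a lock-free queue for three or more processes, built from standard primitives of consensus number 2, can be kept from ever fixing its front element. We know of no published bound on tracker size that holds for all implementations of a type and grows with the number of operations.

Decisive linearizability is due to Ben Shimon, Lahav and Shoham [4], who show that a particular register implementation lacks it. The contest objects of Attiya, Castañeda and Enea [2] have decisively linearizable implementations from registers. We know of no earlier type that is implementable but not decisively so.

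We borrow several ingredients:

- The referee comes from the contest objects [2].
- Excusing one process from agreement under contention resembles the deterministic abortable objects of Hadzilacos and Toueg [12].
- Reading the base objects to turn an implementation into an agreement protocol is the method of [1, 3].
- Our ring rule is a version of the write-and-read-next object of Daian et al. [7].

The new ingredient is to make the referee's excuse depend on a linearization of its own choosing.

## 3 Model and Definitions

### 3.1 Implementations

The processes are $\Pi=\{1,\dots,n\}$, with $n\ge2$. As in [17], a type has a deterministic transition function, which may depend on the calling process. A type is *oblivious* if it does not depend on the caller. It is *readable* if some operation returns the whole state without changing it.

A set $B$ of base types is *admissible* if it contains read/write registers and all its types are deterministic, oblivious and readable. Its *consensus number* is the largest number of processes that can solve wait-free consensus from $B$. For example, registers together with readable test-and-set, swap and fetch-and-add words have consensus number 2 [14].

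Each step of an implementation applies at most one operation to one base object. We fix one initial configuration and assume that the procedures are deterministic. For lower bounds this loses nothing, since nondeterministic choices can be fixed in advance. An implementation is *lock-free* if every infinite run has infinitely many responses. It is *wait-free* if every operation returns after finitely many of its own steps.

A *linearization* of a finite run is a sequence of all its completed operations and some pending ones that respects real-time order and yields the observed responses.

### 3.2 Trackers

An *atomic configuration* consists of a state of the type and a status for each process. The status says that the process is idle, or has invoked a given operation, or that this operation has taken effect with a given response.

**Definition 3.1 (tracker).** A *tracker* assigns a set $\mathcal M(R)$ of atomic configurations to each finite run $R$, subject to two rules:

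- The empty run is assigned only the initial atomic configuration.
- If $R'$ extends $R$ by one step, each member of $\mathcal M(R')$ arises from a member of $\mathcal M(R)$ as follows. The step is replayed if it is an invocation or a response, and then some pending operations take effect. A response can be replayed only if its operation has taken effect with that response.

The tracker is *valid* if $\mathcal M(R)$ is never empty. Its *width* $W(N)$ is the maximum of $|\mathcal M(R)|$ over runs with at most $N$ invocations.

This covers the full and partial trackers of [17], with arbitrary auxiliary variables. Following a configuration back through its predecessors gives the only property that our lower bounds use.

**Observation 3.2.** *Let the tracker be valid, and let $R$ be a prefix of $R'$. Then $R'$ has a linearization with a prefix that linearizes $R$ and ends in a configuration of $\mathcal M(R)$. In particular, the implementation is linearizable.*

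### 3.3 Patterns

**Definition 3.3 (pattern).** A *pattern* $H$ is a finite sequence of invocation and response events, labelled only by processes. The events of each process alternate, starting with an invocation and ending with a response. We write $a\prec_H b$ if operation $a$ responds before $b$ is invoked. An *ordering* of $H$ is a linear extension of $\prec_H$, written as a word over $\Pi$. The largest number of orderings of a pattern with $N$ operations is $\Lambda_n(N)$.

**Lemma 3.4.**

1. *$\Lambda_n(N)\le\Lambda_n(N+1)\le n\Lambda_n(N)$, and $\Lambda_n(N)\ge(n!)^{\lfloor N/n\rfloor}$.*
2. *$\Lambda_2(N)$ is the Fibonacci number $F_{N+1}$.*
3. *Every tracker, for any implementation of any type, has $W(N)\le(n+1)\Lambda_n(N)$.*

*Proof.* (1) Appending an operation loses no orderings. An ordering starts with the first operation of some process, and deleting that operation leaves a pattern. For the last bound, use successive rounds of $n$ mutually overlapping operations.

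(2) Let $a$ be the operation that responds first. An ordering starts with $a$ or with the first operation $b$ of the other process. In the second case $a$ comes next, because $a$ precedes every other operation except possibly $b$. Hence $\Lambda_2(N)\le\Lambda_2(N-1)+\Lambda_2(N-2)$. The recurrence is attained when the processes alternate and each operation overlaps exactly its neighbours. Finally, $\Lambda_2(0)=\Lambda_2(1)=1$.

(3) A member of $\mathcal M(R)$ is determined by a linearization of $R$. Form a pattern by giving the pending operations responses at the end. Every linearization is an ordering of this pattern with at most $n$ final operations removed. ∎

## 4 Our Technique for Lower Bounds

### 4.1 The Guessing Types

Process $n$ is the *referee*, and the others are *judges*. We write $\pi^+$ for the successor of $\pi$ in the cycle $1,2,\dots,n,1$. A guessing type has three parameters.

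- **A pattern** $H$ with $m$ operations.
- **A recorder**, which is a finite automaton over $\Pi$ with state set $Q$ and initial state $q_0$. We put $Z=\{q_0\cdot v : v\text{ is an ordering of }H\}$. The *verbatim* recorder stores the word it has read.
- **A rule** $g_\pi(e)$, defined for sequences $e$ of distinct processes that contain $\pi$. The *leader rule* returns the first process of $e$. The *ring rule* returns 1 if $\pi^+$ occurs before $\pi$ in $e$, and 0 otherwise. Neither value changes when $e$ is extended.

Let $s$ be the word $(1\,2\cdots n)^4$. Let $H^+$ be $H$ followed by $4n$ non-overlapping operations in the order $s$. Let $m_\pi$ be the number of operations of $\pi$ in $H^+$.

> **Object Type 4.1 (guessing type).** The *script* of process $\pi$ is one Enter, then $m_\pi$ Ticks, then one Ask. The state consists of each process's position in its script, a sequence $e$ (initially empty), a recorder state $q$ (initially $q_0$), and a flag $ok$ (initially true).
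>
> An operation that is not next in its caller's script returns *nil* and changes nothing. Otherwise it advances the script and acts as follows.
>
> - **Enter** appends the caller $\pi$ to $e$ and returns *ack*.
> - **Tick** returns *ack*. Suppose it is the $i$th tick overall. If $i\le m$, it sets $q\gets q\cdot\pi$. Otherwise it sets $ok\gets ok\wedge(\pi=s_{i-m})$.
> - **Ask**$(v)$ takes an ordering $v$ of $H$. It returns *hit* if $\pi$ is the referee, all $m+4n$ ticks have occurred, $ok$ holds, and $q=q_0\cdot v$. Otherwise it returns $g_\pi(e)$.

This type is finite and deterministic. We call the last four ticks of each process its *closing ticks*. In a linearization containing a hit, the closing ticks follow all other ticks and occur in the order $s$.

### 4.2 Main Theorem

From now on we work in one of two settings:

- **(a)** $B$ consists of read/write registers, and we use the ring rule.
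- **(b)** $B$ is admissible with consensus number $n-1$, and we use the leader rule.

**Theorem 4.2.** *In either setting there is a deterministic $n$-process type $\tau^*$ with a wait-free linearizable implementation from $B$ and the following property. For every lock-free implementation of $\tau^*$ from $B$, every valid tracker, and every $N\ge6n$,*
$$W(N)\ \ge\ \frac{\Lambda_n(N-6n)}{2^{n-1}}\ \ge\ \frac{\Lambda_n(N)}{2^{n-1}\,n^{6n}} .$$

Thus every admissible set of primitives either solves consensus for any number of processes, or implements a type that attains the bound of Lemma 3.4(3) up to a constant. The proof rests on three lemmas.

**Lemma 4.3.** *Every guessing type has a wait-free linearizable implementation from $B$.*

We prove this in Section 5.

For the lower bound, fix a lock-free linearizable implementation $\mathcal O$ of a guessing type from $B$. A run is *scripted* if each process invokes a prefix of its script and the judges use one fixed argument for Ask. We count a process's position in its script as part of its local state.

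A *checkpoint* is a finite scripted run in which the referee has completed its first closing tick and has not invoked its second. For a checkpoint $R$, define
$$\mathit{Hit}(R)=\{\,q_0\cdot v : \text{Ask}(v)\text{ returns } hit \text{ in some scripted extension of }R\,\}\subseteq Z .$$
This set depends only on the final configuration of $R$.

**Lemma 4.4.** *For a valid tracker, a checkpoint $R$, and any $z\in \mathit{Hit}(R)$, the set $\mathcal M(R)$ contains a configuration with recorder state $z$.*

*Proof.* Let $R'$ extend $R$ with a hit on $z$. By Observation 3.2, some linearization of $R'$ has a prefix $S$ that linearizes $R$ and ends in $\mathcal M(R)$. The referee's first closing tick is complete in $R$, so it lies in $S$. Because of the hit, it is tick number $m+n$. The recorder does not change after tick $m$, so its state after $S$ is already $z$. ∎

The key lemma says that a few checkpoints keep every guess alive.

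**Lemma 4.5.** *There are at most $2^{n-1}$ checkpoints whose sets $\mathit{Hit}(R)$ together cover $Z$.*

The proof is in Appendix A.

*Proof of Theorem 4.2.* For each $m$, choose a pattern with $m$ operations and $\Lambda_n(m)$ orderings. Let $\tau_m$ be its guessing type with the verbatim recorder, so that $|Z|=\Lambda_n(m)$. Let $\tau^*$ be the product of all the $\tau_m$, in which each operation names the component it acts on. By Lemma 4.3 and the locality of linearizability [16], $\tau^*$ has a wait-free linearizable implementation.

Take any lock-free implementation with a valid tracker, and restrict it to component $m=N-6n$. A checkpoint has at most $n$ Enters, $m+4n$ Ticks and $n$ Asks, hence at most $N$ invocations. By Lemma 4.5, some checkpoint has $|\mathit{Hit}(R)|\ge\Lambda_n(m)/2^{n-1}$. Lemma 4.4 gives the first inequality, and Lemma 3.4(1) gives the second. ∎

## 5 Implementing the Guessing Types

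Our implementations are wait-free, and linearizability is closed under prefixes. It therefore suffices to consider runs in which every process completes its script and no operation is pending. Operations outside the script are answered locally.

### 5.1 Synchronizers

Let $T$ be the number of events in $H^+$. A *synchronizer* is a wait-free protocol in which each process runs stages $0,1,\dots,T+1$ and then produces an output. Only the referee may output the special value "?". Stage $t$ is *crowded* if every process begins it before any process finishes it. We require two properties of every complete execution.

- **(S1)** If the referee outputs "?", then stages $1,\dots,T$ are crowded.
- **(S2)** There is an order $e$ of $\Pi$ such that each process $\pi$ outputs $g_\pi(e)$ or "?". Moreover, $\pi$ precedes $\rho$ in $e$ whenever $\pi$ finishes stage 0 before $\rho$ begins it.

Given a synchronizer, we implement the type as follows. Number the events of $H^+$ from 1 to $T$, and identify the $i$th tick of $\pi$ with the $i$th operation of $\pi$ in $H^+$.

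1. Stage 0 is run inside Enter. Stage $t\ge1$ is run inside the process's first tick whose response in $H^+$ has number at least $t$. If there is no such tick, it is run inside Ask.
2. Each process keeps a list of timestamps in a register. Each tick reads all the lists and appends to its own a number larger than any it saw.
3. A judge's Ask returns its synchronizer output.
4. If the referee's output is "?", its Ask$(v)$ returns *hit*. Otherwise it reads the lists. If all $m+4n$ timestamps are present, it sorts the ticks by timestamp, breaking ties by process, and returns *hit* if that order satisfies the hit condition for $v$. In all remaining cases it returns its synchronizer output.

**Lemma 5.1.** *This implementation is linearizable.*

*Proof.* We choose a linearization point inside each operation. Any list of operations that respects real-time order can be given increasing points: place each just after the latest invocation among it and its predecessors in the list.

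Give the Enters points in the order $e$ of (S2). Each Ask then follows its own Enter, so the value of the rule at that Ask is $g_\pi(e)$. It remains to place the ticks and the referee's Ask so that the hit condition holds exactly when the referee returned *hit*. Operations not mentioned below get arbitrary points.

- *Case: the referee output "?".* Let $a,b$ be ticks of different processes with $a\not\prec_{H^+}b$, and let $t$ be the number of $b$'s invocation in $H^+$. The process of $b$ runs stage $t$ inside $b$. The process of $a$ runs it inside $a$ or earlier. Stage $t$ is crowded by (S1), so $b$ is invoked before $a$ responds. Hence every ordering of $H^+$ respects the real-time order of the run. Also, every tick contains a crowded stage, so it is invoked before the referee's Ask responds. Place the ticks in the order $v\,s$, followed by that Ask. The hit condition holds.
- *Case: the referee read all the timestamps.* Timestamp order respects real time, and all ticks were invoked before the Ask responded. Place the ticks in timestamp order, followed by the Ask. The referee evaluated the hit condition on exactly this order.
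- *Case: the timestamp of some tick $a$ was missing.* Then $a$ had not responded when the Ask was invoked. Place the Ask before $a$. The hit condition fails, as required. ∎

### 5.2 A Synchronizer from Registers

For the ring rule we use a one-shot immediate snapshot, which has a wait-free implementation from registers [6]. It gives each process $\pi$ a set $V_\pi$ of processes that have invoked it. The sets are totally ordered by inclusion, $\pi\in V_\pi$, and $\rho\in V_\pi$ implies $V_\rho\subseteq V_\pi$.

```
Stage 0:      V ← ImmediateSnapshot()
              b ← 1 if π⁺ ∈ V, else 0
              active ← (V = Π)

Stage t ≥ 1:  if active:
                  A[t][π] ← 1                     (all entries start at 0)
                  read A[t][1], ..., A[t][n]
                  if all are 1:  b ← 1 − b        (π "passes" stage t)
                  else:          active ← false

Output:       "?" if π is the referee and still active, else b
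```

**Lemma 5.2.** *This protocol is a synchronizer for the ring rule.*

*Proof.* If the referee outputs "?", it passed stage $T+1$. Every process was then active in that stage, so every process passed stages $1,\dots,T$. These stages are therefore crowded, which proves (S1). For (S2) there are two cases.

- *Case: some $V_\pi\ne\Pi$.* This process never writes to $A[1]$, so nobody passes a stage and no bit is flipped. Group the processes by their sets, and order the groups by inclusion. The largest set is $\Pi$, so there are at least two groups and none contains the whole cycle. We can therefore order each group so that $\rho^+$ precedes $\rho$ whenever both belong to it. In the resulting order $e$, process $\rho^+$ precedes $\rho$ exactly when $\rho^+\in V_\rho$, so the outputs are correct. If $\rho$ finishes stage 0 before $\rho'$ begins it, then $V_\rho\subsetneq V_{\rho'}$, so $\rho$ precedes $\rho'$.
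- *Case: every $V_\pi=\Pi$.* Then (S2) places no real-time constraint on $e$. A non-constant vector of bits orients the cycle acyclically, so it equals $(g_\pi(e))_{\pi}$ for some $e$. It suffices to show that the outputs agree with a non-constant vector. If the referee outputs "?", assign it the bit opposite to that of process 1. Otherwise let $t\le T$ be the least number of stages passed by any process. All processes write to $A[t+1]$, and the last to do so passes stage $t+1$. Nobody passes a later stage, because some process has become inactive. So one bit is flipped exactly $t$ times and another exactly $t+1$ times. All bits started at 1, so these two differ. ∎

Appendix B gives a synchronizer for the leader rule. With Lemma 5.1, the two synchronizers prove Lemma 4.3.

## 6 Applying the Technique

Let $P_k$ be the pattern of $k$ successive rounds, in each of which processes 1 and 2 perform one overlapping operation each. Its orderings correspond to the strings in $\{0,1\}^k$. All types in this section are guessing types, so they are finite and wait-free implementable from $B$.

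### 6.1 Decisive Linearizability

An implementation is *decisively linearizable* [4] if its finite runs can be assigned linearizations $L(R)$ such that $L(R)$ is a subsequence of $L(R')$ whenever $R$ is a prefix of $R'$.

**Corollary 6.1.** *In either setting, the guessing type with pattern $P_n$ and the verbatim recorder has no lock-free decisively linearizable implementation from $B$.*

*Proof.* Suppose it has one. Since $|Z|=2^n$, Lemma 4.5 gives a checkpoint $R$ with $|\mathit{Hit}(R)|\ge2$.

In an extension with a hit, each judge's first closing tick is linearized before the referee's, which has responded in $R$. So each of these ticks was invoked in $R$, and all $m$ non-closing ticks are complete in $R$. They all occur in $L(R)$, and their order persists in every extension. A hit is possible only on that order, so $|\mathit{Hit}(R)|\le1$, a contradiction. ∎

### 6.2 A Hierarchy of Finite Types

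Fix a run of a guessing type. Apart from its recorder state, a tracked configuration is determined by:

- the set of pending operations that have taken effect;
- the order $e$;
- the flag $ok$;
- whether a pending Ask of the referee has received *hit*.

So there are at most $2^{n+2}n!$ possibilities for the fields other than $q$.

**Corollary 6.2.** *In either setting and for every $k\ge1$, there is a guessing type with the following properties. Every valid tracker of a lock-free implementation from $B$ holds at least $k/2^{n-1}$ configurations in some run. No tracker of any implementation ever holds more than $2^{n+3}n!\,k$.*

*Proof.* Use the pattern $P_k$ and a recorder that counts, modulo $k$, the odd positions of its input that hold the letter 1. Then $|Q|=2k$ and $|Z|=k$. Lemmas 4.4 and 4.5 give the lower bound, and the count above gives the upper bound. ∎

### 6.3 Succinct Meta-Configurations

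A large set may still have a small description. The next result covers any description that supports polynomial-time membership tests, such as a decision diagram or a propositional formula. Configurations are encoded field by field.

**Corollary 6.3.** *There are two-process guessing types $\tau'_1,\tau'_2,\dots$, whose transition functions are uniformly computable in time polynomial in the index $k$, with the following property. Suppose each $\tau'_k$ has a lock-free implementation from registers and a valid tracker whose sets $\mathcal M(R)$ all have membership circuits of size $k^{O(1)}$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* Fix an NP-complete language whose inputs of length $k$ have witnesses of length $p(k)$, for a polynomial $p$. Use the pattern $P_{k+p(k)}$, whose orderings encode pairs $(x,y)$. The recorder stores its input until it reads the $m$th letter. It then moves to a final state $[x]$ if the word encodes a pair $(x,y)$ with $y$ a witness for $x$. Otherwise it moves to a rejecting state.

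Take the checkpoints of Lemma 4.5, of which there are at most two. If $x$ is in the language, then $[x]\in Z$. By Lemma 4.4, one of their meta-configurations has a member with recorder state $[x]$. If $x$ is not in the language, the state $[x]$ is unreachable. For each checkpoint the other fields have at most 32 possible values, independent of $x$, and these can be hard-wired. A disjunction of at most 64 membership circuits therefore decides the language on inputs of length $k$. ∎

## 7 Conclusion and Remarks

For registers with any fixed number of processes, and for admissible primitives with one more process than their consensus number, the best tracker of the best lock-free implementation has worst-case width $\Theta(\Lambda_n(N))$. This is the order of the trivial bound on the full tracker.

Two hypotheses cannot be dropped. Under obstruction-freedom, every type has a strongly linearizable implementation from registers [13]. Without readability, the two-process type of Theorem 4.2(b) could serve as its own base object. It has consensus number 1, and its atomic implementation has width 1.

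Our types are built for the purpose and give the processes different roles. We do not know whether an oblivious type can force the same growth. We also make no claim about the length of invariants that use quantifiers, or about the length of machine-checked proofs.

## A Proof of the Key Lemma

**Lemma 4.5.** *There are at most $2^{n-1}$ checkpoints whose sets $\mathit{Hit}(R)$ together cover $Z$.*

*Proof.* Suppose not. We build a wait-free protocol from $B$ in which every process runs its script on $\mathcal O$ and the referee never hits. We then use it to solve an impossible task.

The scripted runs form a finitely branching tree, which has no infinite path because $\mathcal O$ is lock-free. By König's lemma the tree is finite. So scripted runs have bounded length and access only a finite set $X$ of base objects. The map from final configurations of checkpoints to their $\mathit{Hit}$ sets is a finite table, which we give to the referee.

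**The protocol.** Each judge $j$ runs its script. After each step of $\mathcal O$, it writes the list of all its local states so far to a new register $L_j$. Initially $L_j$ holds only its initial state.

The referee runs its script through its first closing tick. It then repeats the following until both readings of the lists agree and all $n$ sweeps agree:

1. Read every $L_j$.
2. Perform $n$ successive *sweeps*, each reading the state of every object in $X$.
3. Read every $L_j$ again.

An iteration fails only if some judge takes a step during it. The judges take boundedly many steps, so the loop ends. Reads do not change the base objects, so the steps of $\mathcal O$ still form a scripted run.

Let $k_j$ be the number of steps recorded in $L_j$ in the last iteration. Throughout the sweeps of that iteration, judge $j$ has taken either $k_j$ or $k_j+1$ steps of $\mathcal O$. At most $n-1$ steps of $\mathcal O$ therefore occur during the $n$ sweeps, and some sweep contains none. Let $R$ be the run of $\mathcal O$ up to that sweep. Then $R$ is a checkpoint, and the referee knows the states of the base objects at its end.

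The referee next performs its three remaining ticks and reads the lists once more. It chooses the argument of its Ask as follows.

- *Case: every $L_j$ records at least $k_j+1$ steps.* For each judge, the referee knows two local states, one of which is the judge's state at the end of $R$. This gives at most $2^{n-1}$ candidates for the final configuration of $R$, including the true one. The referee discards candidates that end no checkpoint. By assumption, the $\mathit{Hit}$ sets of the others miss some $z\in Z$. It submits an ordering $v$ with $q_0\cdot v=z$. Since $z\notin \mathit{Hit}(R)$, it does not hit.

- *Case: some $L_j$ records at most $k_j$ steps.* The referee submits any ordering. Suppose it hits, so that the closing ticks are linearized in the order $s$.

  The third closing tick of $j$ then follows the referee's second, which was invoked after $R$. So the third closing tick of $j$ had not responded in $R$.

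  The fourth closing tick of $j$ precedes the referee's fourth, so it was invoked before the referee's last tick responded. By then $j$ had performed and recorded the response of its third closing tick. This step came after $R$, so its number is at least $k_j+1$. That contradicts what the referee read.

So the protocol is wait-free, and every process that finishes obtains $g_\pi(e)$, where $e$ is the order of the Enters in a linearization of the run.

**The contradiction.** Let each process write an input value to a register before starting.

- *Setting (b).* Every process that finishes obtains the same leader, which has already written its input. Each decides that input. This solves consensus for $n$ processes, although $B$ has consensus number $n-1$.
- *Setting (a).* Process $\pi$ decides its own input if it obtains 0. If it obtains 1, then $\pi^+$ has already written its input, and $\pi$ decides that input. Suppose all $n$ processes decide. The first process of $e$ obtains 0 and the last obtains 1. So some $\pi$ obtains 1 while $\pi^+$ obtains 0, and these two decide the same value. In every execution, then, at most $n-1$ distinct values are decided, each an input of a participant. This task, $(n-1)$-set agreement, has no wait-free solution for $n$ processes from registers [5, 15, 19]. ∎

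## B A Synchronizer for the Leader Rule

In setting (b), any $n-1$ of the processes can solve consensus, because the base types are oblivious. Let $K[t][j]$ be a consensus instance for $\Pi\setminus\{j\}$, and let $K^*$ be one for the judges. The registers $E$, $F$ and $D[t]$ start at $\bot$, and the entries of $A$ start at 0. Each stage follows the adopt-commit style of [10].

```
Stage 0:      x ← E
              if x = ⊥:  E ← π;  x ← π

Stage t ≥ 1:  A[t][π] ← 1
              for j = 1, ..., n with j ≠ π:  x ← K[t][j].propose(x)
              read A[t][1], ..., A[t][n]
              if some entry is 0:                    (π is "early")
                  D[t] ← x
                  read A[t][1], ..., A[t][n] again
                  if some entry is 0:  F ← x
              else:
                  d ← D[t];  if d ≠ ⊥:  x ← d

Output:       a judge outputs K*.propose(x)
              the referee reads F and outputs it, or "?" if it is ⊥
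```

**Lemma B.1.** *This protocol is a synchronizer for the leader rule.*

*Proof.* For (S1), suppose the referee outputs "?". It did not write $F$ in stage $T+1$, so it saw all entries of $A[T+1]$ equal to 1. Every process had thus finished stages $1,\dots,T$ before the referee read $F=\bot$, so nobody wrote $F$ in those stages. A process that finishes such a stage before another begins it does write $F$. Hence these stages are crowded.

For (S2), fix a stage $t\ge1$ and let $\rho$ be the last process to write to $A[t]$. Every early process finishes its loop before this write. Until this write, every process that gets past index $\rho$ of the loop obtains the same value $y$ from $K[t][\rho]$, and only $y$ is proposed to the later instances of the stage. So all early processes hold $y$, and only $y$ is ever written to $D[t]$.

Suppose some process writes $F$ in stage $t$. It wrote $D[t]$ before $\rho$ wrote to $A[t]$. Every process that is not early reads $D[t]$ after $\rho$'s write, and so adopts $y$. Thus all processes leave stage $t$ with $x=y$, and they keep this value in all later stages. Applying this to the least such $t$ shows that all values written to $F$ are equal, and that the judges output the same value. If $F$ is never written, the referee outputs "?" and the judges agree through $K^*$.

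In both cases, all outputs other than "?" equal one value $\ell$, which some process held after stage 0. Process $\ell$ therefore read $E=\bot$, so no process finished stage 0 before $\ell$ began it. Let $e$ list $\ell$ first, followed by the other processes in the order in which they began stage 0. This order satisfies (S2). ∎
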